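# Sharp Thresholds for the Number of Compartments in a Class-Constrained Knapsack Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In the class-constrained knapsack problem of Xavier and Miyazawa, the items of each class are grouped in compartments of size between $d_{\min}$ and $d_{\max}$. We ask into which numbers of compartments a given list of items can be partitioned. Let $0<d_{\min}<d_{\max}$ and $\rho=d_{\min}/d_{\max}$. If $\rho\le 2/3$, the possible numbers are exactly the integers from the bin packing optimum to the bin covering optimum. If $\rho\le 3/4$ and some partition exists, they still form an interval that starts at the bin packing optimum. For every $\rho>3/4$, every finite nonempty set of integers occurs, up to a translation. Both thresholds are sharp. When one partition is given with the list, minimizing the number of compartments has an asymptotic approximation scheme for $\rho\le3/4$, and has none for any fixed $\rho\in(3/4,1)$ unless $P=NP$.

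**Key Words:** Compartments, bin packing, bin covering, class-constrained knapsack.

## 1 Introduction

We study the compartments of the problem G-KNAPSACK of Xavier and Miyazawa [10]. Write $l=d_{\min}$ and $u=d_{\max}$, with $0<l<u$, and put $\gamma=u-l$ and $\rho=l/u$. Let $L$ be a list of $n$ items of one class, with positive sizes at most $u$. All numbers are rational, and $s(X)$ is the total size of a set $X$. A *compartment* is a set $X$ with $l\le s(X)\le u$. The *spectrum* of $L$ is
$$\mathrm{Sp}(L)=\{c : L\text{ can be partitioned into exactly } c \text{ compartments}\}.$$

The algorithm for $k$-PACK in [10] builds the lists that fill $1,2,3,\dots$ compartments, but keeps only the value $B(L)=\min\mathrm{Sp}(L)$. We ask what the whole set can be, and when it is determined by the two bounds taken separately.

A *$c$-packing* is a partition of $L$ into $c$ bins, possibly empty, of size at most $u$. A *$c$-cover* is a family of $c$ disjoint subsets of $L$ of size at least $l$. Let $\mathrm{pack}(L)$ be the least $c$ that admits a $c$-packing, and $\mathrm{cover}(L)$ the greatest $c$ that admits a $c$-cover. Every element of the spectrum lies between these two numbers.

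The question has a direct meaning in two-phase roll cutting [3], where compartments are primary rolls and each one costs a cut. Can the minimum width force extra cuts? If an order can be produced with $c-1$ rolls and with $c+1$ rolls, can it be produced with $c$?

| Size | Copies in $L$ | Plan 1: copies per roll | Plan 2: copies per roll |
|---|---|---|---|
| 55 | 165 | 3, in 55 rolls | 1 |
| 33 | 165 | 5, in another 33 rolls | 1 |
| 15 | 825 | 11, in another 75 rolls | 5 |

Table 1: A list with a gap in its spectrum, for $l=163$ and $u=165$

The plans of table 1 use 163 and 165 rolls. No set of these items has size 164, since congruences modulo 3 and 5 would require at least two items of size 55 and three of size 33. So every compartment has odd size. As $s(L)$ is odd, 164 rolls are impossible.

**Results:** We locate exactly the ratio at which such gaps begin.

1. If $\rho\le2/3$, then $\mathrm{Sp}(L)$ consists of all integers $c$ with $\mathrm{pack}(L)\le c\le\mathrm{cover}(L)$. The same holds for every $\rho$ if all items have size at most $2\gamma$ (theorem 3.2).
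2. If $\rho\le3/4$, then $\mathrm{Sp}(L)$ is empty or is an interval that starts at $\mathrm{pack}(L)$ (theorem 3.2). For every $\rho\in(2/3,3/4]$ this interval can end before $\mathrm{cover}(L)$ (proposition 3.6).
3. For every $\rho\in(3/4,1)$, each finite nonempty set of integers has a translate that is a spectrum (theorem 4.4), and $B(L)$ can exceed $\mathrm{pack}(L)$ (corollary 4.5).

The constant 2 in the first result is also best possible. The positive results come from one polynomial time algorithm, which merges a packing with a suitable cover. Given one partition into compartments, it gives an asymptotic approximation scheme for $B(L)$ when $\rho\le3/4$ (corollary 3.3). For larger $\rho$ no such scheme exists unless $P=NP$ (theorem 5.1).

**Related Work:** Xavier and Miyazawa [10] give approximation schemes for G-KNAPSACK when $d_{\min}=0$ or each class has a constant number of sizes. They also show that the general problem cannot be approximated unless $P=NP$. Korf [6] shows that minimizing the largest part and maximizing the smallest part are different objectives for three or more parts. We give sharp sufficient conditions for one partition to be optimal for both.

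The closest algorithmic work is by Buchem et al. [1] and Levin [7]. The first finds, for a feasible instance, an assignment that misses the interval $[l,u]$ by at most $\epsilon$ times the largest item size. The second gives an asymptotic scheme for maximizing the number of bins with load in a fixed interval, where items may be left over. Both exchange items within narrow size classes, and our lemma 2.1 uses this idea. Our partitions use every item and respect both bounds exactly.

Partitions into a prescribed number of parts with weights in $[l,u]$ have also been studied for connected parts of paths [8] and trees [5]. Our first result has the form of the theorem of Mendelsohn and Dulmage [9], in which two one-sided solutions imply a common one. We know of no earlier result on the shape of the spectrum of an unordered list.

**Organization:** Section 2 gives two exchange procedures, and section 3 combines them to prove the positive results. Section 4 constructs the spectra for $\rho>3/4$. Section 5 contains the hardness results.

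## 2 Two Exchange Procedures

In this section and in subsection 3.1 we scale the sizes so that $\gamma=1$. An item is *small* if its size is at most 1, *medium* if its size is in $(1,2]$, and *big* otherwise. We denote by $m(X)$ the number of medium items in $X$, and by $\mu(X)$ their total size.

A set is *light* if its size is less than $l$, and *heavy* if its size is greater than $u$. A light set can gain up to 1 without becoming heavy, and a heavy set can lose up to 1 without becoming light. Moving a small item, or exchanging two medium items, changes a size by at most 1.

### 2.1 Filling the Light Bins

The first procedure, $Pull$, lets each light bin take items from a target set.

**Lemma 2.1** *Let $(P_1,\dots,P_c)$ be a packing, and let $T_1,\dots,T_c$ be disjoint sets of small and medium items of $L$ with $m(T_i)\le m(P_i)$. In polynomial time, without moving big items or changing any $m(P_i)$, we can obtain a packing in which every light bin $P_i$ contains all small items of $T_i$ and satisfies $\mu(P_i)\ge\mu(T_i)$.*

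*Proof.* Let $P_i$ be light. If it misses a small item of $T_i$, move that item to $P_i$.

Suppose that $\mu(P_i)<\mu(T_i)$. The medium items of $P_i\setminus T_i$ are at least as many as those of $T_i\setminus P_i$, and have smaller total size. So there are medium items $y\in P_i\setminus T_i$ and $x\in T_i\setminus P_i$ with $s(y)<s(x)$. Exchange them.

In both cases $P_i$ gains at most 1 and the other bin involved gets lighter, so we still have a packing. Each step increases $\sum_j|P_j\cap T_j|$, so there are at most $n$ steps. □

### 2.2 Balancing the Medium Items

A family of sets is *balanced* if their numbers of medium items differ by at most one. The second procedure, $Balance$, applies to packings and to covers.

**Lemma 2.2** *Suppose a list without big items is partitioned into $c$ sets, none heavy (respectively, none light). In polynomial time we can find a partition into $c$ sets, none heavy (respectively, none light), that is balanced or consists of compartments.*

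*Proof.* We call the two cases the packing case and the cover case. A set is *bad* if it is not a compartment. We use two operations.

*Operation A.* This applies to sets $X,Y$ with $m(X)\ge m(Y)+2$, at least one of which is bad. Let $\sigma=s(X)+s(Y)$. Put $J=[\sigma-u,u]$ in the packing case and $J=[l,\sigma-l]$ in the cover case. A new split $(X',Y')$ of $X\cup Y$ keeps the one-sided bound exactly when $s(Y')\in J$. In particular, $s(X),s(Y)\in J$. Since one set is bad, $\sigma<l+u$ in the packing case and $\sigma>l+u$ in the cover case. Thus $J$ has length greater than 1.

Let $Y^-$ consist of $m(Y)+1$ medium items of $X$, and let $Y^+$ be $Y$ together with one medium item of $X$. Then
$$s(Y^-)\le s(X)\le\max J\qquad\text{and}\qquad s(Y^+)\ge s(Y)\ge\min J.$$
Transform $Y^-$ into $Y^+$ by exchanging medium items and adding small items, one at a time. Each step changes the size by at most 1, so some set $Y'$ of this sequence has size in $J$. Replace $Y$ by $Y'$ and $X$ by $(X\cup Y)\setminus Y'$. Since $m(Y')=m(Y)+1$, the sum $\Phi$ of the squares of the medium counts decreases.

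*Operation B.* Suppose the partition is not balanced, some set $R$ is bad, and operation A does not apply. Let $r=m(R)$. All medium counts lie in $\{r-1,r,r+1\}$, both $r-1$ and $r+1$ occur, and the sets with these two counts are compartments.

In the packing case, let $X=R$ and let $Y$ be a set with count $r-1$. In the cover case, let $Y=R$ and let $X$ be a set with count $r+1$. Call the set other than $R$ its *partner*.

While $R$ is bad and its partner is not, we have $s(Y)>s(X)$ and $m(Y)<m(X)$. Hence $Y$ has a small item, or a medium item larger than some medium item of $X$. Move that small item to $X$, or exchange those two medium items. This transfers at most 1 from $Y$ to $X$, and keeps the one-sided bound because $R$ is bad. Each exchange lowers the sum of the ranks, in order of size, of the medium items of $Y$. So the repetition ends after $O(n^2)$ steps.

The medium counts have not changed. If the partner has become bad, operation A now applies. Otherwise the number of bad sets has decreased.

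Since $\Phi\le n^2$, and at most $c$ operations B occur in a row, the procedure takes polynomial time. □

## 3 The Case of a Wide Interval

### 3.1 Merging a Packing and a Cover

In this subsection we assume that **no item has size in the open interval $(2,u-2)$**. A big item then has size greater than 2 and at least $u-2=l-1$. This has two consequences:

- A set that contains a big item and is not heavy has no other big item and at most one medium item.
- A set that contains a big item and a medium item is not light.

A cover is *proper* if each big item belongs to one of its sets and that set is a compartment.

Let $P$ be a $c$-packing and $Q$ a proper $c$-cover. Let $g_1,\dots,g_h$ be the big items, with the sets numbered so that $g_i\in P_i\cap Q_i$. The indices $i\le h$ are *special* and the others are *ordinary*. Put
$$M_P=\{i\le h: m(P_i)=1\},\qquad M_Q=\{i\le h:m(Q_i)=1\}.$$
A bin $P_i$ with $i\in M_P$ is never light. The algorithm is given in figure 1.

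---

ALGORITHM $Merge(P,Q)$

*Subroutines:* $Pull$ and $Balance$. As soon as $P$ has no light bin, the algorithm stops and returns $P$.

1. If there is $i\in M_Q\setminus M_P$, let $y$ be the medium item of $Q_i$. Otherwise go to step 4.
2. While $s(P_i)>s(g_i)+s(y)$, move a small item of $P_i$ to a light bin.
3. Exchange the small items of $P_i$ with $y$. Return $\{g_i,y\}$ together with the result of $Merge$ on the other $c-1$ sets of $P$ and of $Q$.
4. If $c>h$, add the items unused by $Q$ to an ordinary set of $Q$, and apply $Balance$ to the ordinary sets of $Q$. If they all become compartments, return $Q$.
5. Apply $Balance$ to the ordinary bins of $P$.
6. If these bins are not balanced, take a light special bin $P_i$, move to it a small item of $Q_i\setminus P_i$, and go to step 5.
7. Define the targets and the map $\pi$ described below, and apply $Pull$.
8. Take a light bin $P_j$ and let $i=\pi(j)$. Move the medium item of $P_i$ to $P_j$, redistribute the small items of these two bins, and go to step 5.

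Figure 1: Algorithm to merge a packing and a proper cover

---

Steps 1–3 reduce to the case $M_Q\subseteq M_P$. Steps 4–6 balance the ordinary sets of both families. Steps 7–8 either finish or remove an index from $M_P\setminus M_Q$.

**Theorem 3.1** *Suppose no item has size in $(2,u-2)$. Given a $c$-packing and a proper $c$-cover, $Merge$ finds a partition of $L$ into $c$ compartments in polynomial time.*

*Proof.* We use induction on $c$. Throughout, $P$ has a light bin, for otherwise we are done.

*Steps 1–3.* Since $i\notin M_P$, the bin $P_i$ consists of $g_i$ and small items. During step 2 it has a small item and is not light, so the move is possible and keeps a packing. In step 3 the bin that held $y$ receives items of total size at most $s(y)$. The set $\{g_i,y\}$ is not light and is contained in the compartment $Q_i$, so it is a compartment. The remaining sets are a $(c-1)$-packing and a proper $(c-1)$-cover of $L\setminus\{g_i,y\}$, and induction applies.

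From step 4 on we have $M_Q\subseteq M_P$.

*Step 4.* The unused items are not big, so lemma 2.2 applies. The special sets of $Q$ are compartments. Hence either $Q$ is a solution or its ordinary sets are now balanced.

*Steps 5–6.* If the ordinary bins of $P$ are not balanced after step 5, they are all compartments. So some special bin $P_i$ is light. Then $i\notin M_P$, hence $i\notin M_Q$, and $Q_i$ consists of $g_i$ and small items. Since $s(Q_i)\ge l>s(P_i)$, one of these small items is not in $P_i$. Moving it keeps a packing and increases $\sum_{i\le h}|P_i\cap Q_i|$. Thus we reach step 7 after at most $n$ such moves, with $M_P$ unchanged.

*Step 7.* Let $D=M_P\setminus M_Q$. If $c>h$, the ordinary sets of $Q$ hold exactly $|D|$ more medium items than the ordinary bins of $P$. Both families are balanced. After sorting each by medium count, we therefore have $m(P_j)\le m(Q_j)$ for all $j>h$.

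Call an ordinary index $j$ *short* if this inequality is strict. There are at most $|D|$ short indices, and none if $c=h$. Choose an injective map $\pi$ from the short indices to $D$, and define
$$T_j=\begin{cases}
\emptyset & j\in M_P,\\
Q_j\setminus\{g_j\} & j\text{ special and } j\notin M_P,\\
Q_j & j\text{ ordinary and not short},\\
Q_{\pi(j)}\setminus\{g_{\pi(j)}\} & j\text{ short}.
\end{cases}$$
The targets are disjoint, because $\pi$ is injective and takes values in $M_P$. In the second and fourth cases they contain only small items. So $m(T_j)\le m(P_j)$ for all $j$, and lemma 2.1 applies.

Afterwards, no bin of the first case is light. A light bin of the second or third case would have size at least $s(Q_j)\ge l$, which is impossible. Hence every light bin is short.

*Step 8.* The light bin $P_j$ contains $T_j=Q_i\setminus\{g_i\}$, where $i=\pi(j)$. Therefore
$$\mu(P_j)+s(T_j)\le s(P_j)<l\le s(g_i)+s(T_j),$$
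and so $\mu(P_j)<s(g_i)$. Let $y$ be the medium item of $P_i$. Then
$$\mu(P_j)+s(y)<s(g_i)+s(y)\le u.$$

Take the small items out of both bins, move $y$ to $P_j$, and put the small items back one at a time wherever they fit. If an item $x$ fitted in neither bin, the items of the two bins would have total size greater than $2(u-s(x))+s(x)\ge 2u-1$. But this total is less than $l+u=2u-1$.

We obtain a packing in which $i$ has left $M_P$, and $M_Q\subseteq M_P$ still holds. So step 8 is executed at most $h$ times, and the algorithm ends in polynomial time. □

### 3.2 The Spectrum

We now return to an arbitrary scale.

**Theorem 3.2** *Let $L$ be a list.*

*(a) If no item has size in $(2\gamma,u-\gamma)$, then*
$$\mathrm{Sp}(L)=\{c\in\mathbb Z:\mathrm{pack}(L)\le c\le\mathrm{cover}(L)\}.$$
*This holds in particular if $\rho\le2/3$, or if all sizes are at most $2\gamma$.*

*(b) If no item has size in $(2\gamma,u-2\gamma)$, then $\mathrm{Sp}(L)$ is empty or is an interval of integers with least element $\mathrm{pack}(L)$. This holds in particular if $\rho\le3/4$.*

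*Proof.* In both cases theorem 3.1 applies after scaling. Let $c\ge\mathrm{pack}(L)$. A $c$-packing exists, and $c$ is at least the number $h$ of big items. It remains to find a proper $c$-cover.

(a) Suppose $c\le\mathrm{cover}(L)$. A $c$-cover has at least $c-h$ sets without big items. Each big item has size at least $u-\gamma=l$, so it is a compartment by itself. These $h$ singletons and $c-h$ of those sets form a proper $c$-cover.

(b) Suppose $c\le b$ for some $b\in\mathrm{Sp}(L)$. From a partition into $b$ compartments, discard $b-c$ compartments without big items. What remains is a proper $c$-cover.

Finally, the interval in (a) is empty when $\rho\le2/3$, and the interval in (b) is empty when $\rho\le3/4$. □

**Corollary 3.3** *Let $\rho\le3/4$, and suppose $L$ is given with some partition into compartments. For each fixed $\epsilon>0$, a partition into at most $(1+\epsilon)B(L)+1$ compartments can be found in polynomial time. A partition into $B(L)+O(\log B(L))$ compartments can be found in randomized polynomial time.*

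*Proof.* The algorithms of [2] and [4] give packings with these guarantees relative to $\mathrm{pack}(L)$, which equals $B(L)$. If the packing has fewer bins than the given partition, apply $Merge$ as in theorem 3.2(b). Otherwise return the given partition. □

A solution of G-KNAPSACK occupies the size of its items plus one wall for each compartment. So theorem 3.2(b), applied to each class, separates the minimum size from the knapsack capacity.

**Corollary 3.4** *Let $\rho\le3/4$. A set of items can be arranged as a solution of G-KNAPSACK if and only if it can be so arranged with $d_{\min}=0$ and its items of each class can be partitioned into compartments.*

There is also a consequence for scheduling on identical machines. Let $C_{\max}$ be the optimal makespan, $C_{\min}$ the largest attainable minimum load, and $p_{\max}$ the largest job size.

**Corollary 3.5** *Some schedule of makespan $C_{\max}$ has all loads at least $\min\{C_{\min},C_{\max}-p_{\max}/2\}$. If $C_{\max}-C_{\min}\ge p_{\max}/2$ or $C_{\min}\le\frac23C_{\max}$, one schedule is optimal for both objectives.*

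*Proof.* Apply theorem 3.2(a) with $u=C_{\max}$ and $l$ the claimed lower bound. The case $l\le0$ is trivial. □

The next result shows that the ratio $2/3$ cannot be improved, even for lists with a nonempty spectrum.

**Proposition 3.6** *For every $\rho\in(2/3,3/4]$ there is a list with $\mathrm{Sp}(L)=\{12\}$ and $\mathrm{cover}(L)\ge13$.*

*Proof.* Scale so that $u=3$ and $l=2+16e$, with $0<e\le1/64$. Take one item of size $2+8e$, four of size $2e$, eight of size $7/4$, eight of size $1+7e$, and nine of size 1.

The first item fits with no item of size at least 1, so its compartment contains all four items of size $2e$. Each item of size $7/4$ then needs its own compartment, with exactly one of the last 17 items. The other nine items must form triples, since two are too few and four are too many. So only 12 compartments are possible. This number is attained by pairing the sizes $7/4$ and $1+7e$.

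A 13-cover is given by $\{2+8e,1\}$, eight sets $\{7/4,1\}$, and four sets $\{1+7e,1+7e,2e\}$. □

## 4 The Case of a Narrow Interval

In this section $3/4<\rho<1$. Our lists have two kinds of items. The *main items* force the *fillers* to be divided into parts of two prescribed sizes. The fillers are chosen so that only selected divisions exist.

### 4.1 The Fillers

**Lemma 4.1** *Let $J_1,\dots,J_R$ be lists of positive rationals with the same sum $S$. There is a list $Z$ of positive rationals with sum $S$ and the following property. For any positive integers $\sigma_1,\dots,\sigma_r$, the list $Z$ can be partitioned into parts with these sums if and only if some $J_j$ can. For fixed $R$, the list $Z$ can be computed in polynomial time.*

*Proof.* Let $I_j$ index the entries of $J_j$, and put $\Omega=I_1\times\dots\times I_R$. For $i\in I_j$, the set $\{\omega:\omega_j=i\}$ is a *slice in direction $j$*. The positive vector
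$$x^0(\omega)=S\prod_{j=1}^R \frac{J_j(\omega_j)}{S}$$
has sum $J_j(i)$ on this slice.

Let $v_1,\dots,v_d$ be an integer basis of the space of vectors with sum zero on every slice. Let $\Delta$ be a common denominator of the entries of $x^0$, and let $W\ge1$ be an integer bound on all $\|v_\nu\|_1$. Put $\theta=1/(4\Delta W)$, and let $Z$ be the list of entries of
$$x=x^0+\sum_{\nu=1}^d\theta^\nu v_\nu .$$
For fixed $R$ this takes polynomial time. The slice sums are unchanged, so each partition of a list $J_j$ gives a partition of $Z$ with the same sums.

For $X\subseteq\Omega$, write $x(X)$ for the sum of the entries in $X$. Then
$$|x(X)-x^0(X)|\le \frac{W\theta}{1-\theta}<\frac1\Delta.$$
In particular $x$ is positive. If some $v_\nu(X)\ne0$, the first nonzero term of $\sum_\nu\theta^\nu v_\nu(X)$ exceeds all later terms together in absolute value. In that case $0<|x(X)-x^0(X)|<1/\Delta$, and $x(X)$ is not an integer.

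Hence, if $x(X)$ is an integer, the indicator of $X$ is orthogonal to all $v_\nu$. It is then a linear combination of indicators of slices, so it has the form $f_1(\omega_1)+\dots+f_R(\omega_R)$. If two of the functions $f_j$ were nonconstant, this sum would take at least three values. Therefore $X$ is a union of slices in one direction.

Slices in different directions intersect. So all parts of a partition of $Z$ with integer sums are unions of slices in the same direction $j$, and they give a partition of $J_j$. □

### 4.2 The Main Items

Let $k\ge3$ be the integer with $\frac{k}{k+1}<\rho\le\frac{k+1}{k+2}$. Define
$$\varepsilon=\frac{(k+1)l-ku}{18k},\qquad t=\frac{u+15\varepsilon}{k+1},\qquad \eta=\frac{\varepsilon}{k+1},\qquad q=3k,\qquad p=4k+1 .$$
Then $\varepsilon>0$ and
$$u=(k+1)t-15\varepsilon,\qquad l=kt+q\eta .$$
Also $18k\varepsilon\le u/(k+2)<t$, which gives $\gamma>t-18\varepsilon>36\varepsilon$. Note that $p-q=k+1$ and $1<p/q<3/2$.

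Table 2 lists five types of main items. An item with parameters $a,\delta,\kappa$ has size $at-\delta\varepsilon$ and *weight* $w=3a-(k+1)\kappa$. The weight is used only in the analysis. We extend $a,\delta,\kappa$ and $w$ additively to sets.

| Type | $a$ | $\delta$ | $\kappa$ | Copies in a block |
|---|---|---|---|---|
| $x_0$ | 1 | 0 | 0 | $kp$ |
| $x_1$ | 1 | 5 | 1 | $4q$ |
| $x_2$ | 1 | 8 | 2 | $2q$ |
| $y$ | $k-1$ | 1 | $-1$ | $q$ |
| $z$ | $k-1$ | 7 | 1 | $2q$ |

Table 2: The main items

A block can be split in two ways, where exponents denote multiplicities.

- **Mode 0** has $q$ sets $\{y,x_0\}$, $2q$ sets $\{z,x_2,x_0\}$, and $4k$ sets $\{x_1^3,x_0^{k-2}\}$. This is $13k$ sets.
- **Mode 1** has $p$ sets $\{x_0^k\}$, $q$ sets $\{y,x_2^2\}$, and $2q$ sets $\{z,x_1^2\}$. This is $13k+1$ sets.

The set $\{y,x_0\}$ has $a=k$, weight $p$ and size $l-p\eta$. The set $\{x_0^k\}$ has $a=k$, weight $q$ and size $l-q\eta$. The other four kinds have $a=k+1$, weight 0 and size $u$ or $u-2\varepsilon$, so they are compartments. A whole block therefore has
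$$w=pq,\qquad a=13k(k+1)-q. \tag{1}$$

**Lemma 4.2** *Let $X$ be a set of main items, possibly empty, with $s(X)\le u$. Then $a(X)\le k+1$. If $a(X)=k+1$, then $w(X)\le0$. If $a(X)\le k$, then $l-s(X)\ge\eta\, w(X)$, with equality only for $X=\{x_0^k\}$ and $X=\{y,x_0\}$.*

*Proof.* Every item has $\delta\le8a$. If $a(X)\ge k+2$, then $s(X)\ge(k+2)(t-8\varepsilon)>u$, because $t>(8k+1)\varepsilon$.

Let $a(X)=k+1$. Then $\delta(X)\ge15$ and $w(X)=(k+1)(3-\kappa(X))$. Suppose that $\kappa(X)\le2$. There are four cases.

- If $X$ has no item of type $y$ or $z$, then $\delta(X)\le5\kappa(X)\le10$.
- If $X$ consists of $z$ and two items with $a=1$, these two have total $\kappa\le1$. So $\delta(X)\le7+5$.
- If $X$ consists of $y$ and two items with $a=1$, these two have total $\kappa\le3$. So $\delta(X)\le1+8+5$.
- If $X$ has at least two items of type $y$ or $z$, then $k=3$ and $X$ consists of exactly two such items. So $\delta(X)\le14$.

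Each case contradicts $\delta(X)\ge15$. Hence $w(X)\le0$.

Finally, let $a(X)\le k$. A direct calculation gives
$$l-s(X)-\eta\, w(X)=(k-a(X))(t+3\eta)+(\delta(X)+\kappa(X))\,\varepsilon .$$
Every item has $\delta+\kappa\ge0$, with equality only for the types $x_0$ and $y$. So the right side is nonnegative, and it vanishes only if $a(X)=k$ and $X$ uses only these two types. Since $2(k-1)>k$, this leaves the two stated sets. □

### 4.3 Realizing a Given Set

Let $N\ge1$ be an integer, and let $Z$ be a list of positive rationals, each at most $p$, with sum $pqN$. The list $L(N,Z)$ consists of $N$ blocks and one filler of size $\eta\zeta$ for each entry $\zeta$ of $Z$.

**Lemma 4.3** *We have $13kN+i\in\mathrm{Sp}(L(N,Z))$ if and only if $0\le i\le N$ and $Z$ can be partitioned into $pi$ parts of sum $q$ and $q(N-i)$ parts of sum $p$.*

*Proof.* Given such a partition of $Z$, split $i$ blocks in mode 1 and the others in mode 0. Add a part of sum $q$ to each set $\{x_0^k\}$, and a part of sum $p$ to each set $\{y,x_0\}$. These sets now have size exactly $l$, and we have $13kN+i$ compartments.

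Conversely, take a partition into $c=13kN+i$ compartments. By lemma 4.2, a compartment whose main items form the set $X$ contains fillers of total size at least $\eta\, w(X)$. By (1), these lower bounds add up to $\eta pqN$, which is the total size of all fillers. So every bound holds with equality.

Hence each compartment is of one of three kinds. It has $a=k+1$ and no fillers, or $a=k$ and fillers of size $q\eta$, or $a=k$ and fillers of size $p\eta$. Let $\alpha$ and $\beta$ count the last two kinds. Summing the fillers and the parameter $a$ gives
$$q\alpha+p\beta=pqN,\qquad (k+1)c-(\alpha+\beta)=N\bigl(13k(k+1)-q\bigr).$$
The second equation says that $\alpha+\beta=qN+(k+1)i$. Since $p-q=k+1$, the solution is $\alpha=pi$ and $\beta=q(N-i)$. In particular $0\le i\le N$. □

For $0\le i\le N$, let $K_i$ be the list with $pi$ copies of $q$ and $q(N-i)$ copies of $p$. Since $q<p<2q$, its only partition into parts of sum $p$ or $q$ is the partition into singletons.

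**Theorem 4.4** *Let $3/4<\rho<1$ and $N\ge1$. For every nonempty $A\subseteq\{0,\dots,N\}$ there is a list $L$ with*
$$\mathrm{Sp}(L)=\{13kN+i:i\in A\}.$$

*Proof.* Apply lemma 4.1 to the lists $K_i$, $i\in A$. Each entry of the resulting list $Z$ lies in a slice of sum at most $p$, so it is at most $p$. Now apply lemma 4.3. □

For $k=3$ the largest item has size less than $2t$, while $\gamma>t-18\varepsilon$. As $\rho$ decreases to $3/4$, the ratio $\varepsilon/t$ tends to 0. So for every constant $C>2$, theorem 4.4 holds for some $\rho$ with all items of size at most $C\gamma$. The constant 2 in theorem 3.2 is therefore best possible, even if one only asks for the spectrum to be an interval.

**Corollary 4.5** *For every $\rho\in(3/4,1)$ and $N\ge1$ there is a list with $B(L)=(13k+1)N$ and $\mathrm{pack}(L)\le13kN$.*

*Proof.* Take $L=L(N,K_N)$. By lemma 4.3, its spectrum is $\{(13k+1)N\}$.

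For a packing, split all blocks in mode 0. Distribute the $pN$ fillers among the $qN$ sets $\{y,x_0\}$, at most two to a set. These sets get size at most $l-p\eta+2q\eta<l+3\varepsilon<u$. □

## 5 Inapproximability for a Narrow Interval

In contrast with corollary 3.3, knowing one partition does not lead to an approximation scheme when $\rho>3/4$.

**Theorem 5.1** *Fix $l$ and $u$ with $3/4<\rho<1$, and let $k$ be as in section 4.*

*(a) Let $C_1<1+\frac1{13k}$ and $C_2$ be constants. Unless $P=NP$, no polynomial time algorithm, given a list $L$ and a partition of it into compartments, always finds a partition into at most $C_1B(L)+C_2$ compartments.*

*(b) Given partitions of $L$ into $c-1$ and into $c+1$ compartments, it is $NP$-complete to decide whether $c\in\mathrm{Sp}(L)$.*

*Proof.* We reduce from the Partition Problem, which asks whether given positive numbers can be split into two parts of equal sum. We may assume that no number exceeds half of the total.

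(a) Fix $N$ with $(13k+1)N>13kN\,C_1+C_2$. Scale the numbers to have sum $2p$, and add $qN-2$ copies of $p$ to obtain a list $J$. Let $Z$ be given by lemma 4.1 for $K_N$ and $J$, and put $L=L(N,Z)$. The slices that correspond to $K_N$ give an explicit partition of $L$ into $(13k+1)N$ compartments.

In a partition of $J$ into parts of sum $p$ or $q$, the added copies of $p$ are singletons. Since $q$ divides neither $p$ nor $2p$, the remaining numbers must form two parts of sum $p$. By lemma 4.3, $B(L)=13kN$ for a positive instance, and $B(L)=(13k+1)N$ for a negative one. The supposed algorithm would distinguish these cases.

(b) Membership in $NP$ is clear. Take $N=2$ and $c=26k+1$. Scale the numbers to have sum $2q$, and add $q$ copies of $p$ and $p-2$ copies of $q$ to obtain $J$. Let $Z$ be given by lemma 4.1 for $K_0$, $K_2$ and $J$, and put $L=L(2,Z)$. The lists $K_0$ and $K_2$ give explicit partitions into $c-1$ and $c+1$ compartments.

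By lemma 4.3, $c\in\mathrm{Sp}(L)$ if and only if $J$ splits into $p$ parts of sum $q$ and $q$ parts of sum $p$. The copies of $p$ use up all parts of sum $p$, so the added copies of $q$ are singletons. What remains is the given Partition instance. □

Any partition into compartments has at most $s(L)/l\le B(L)/\rho$ parts, and $1/\rho<1+1/k$. So the given partition is already a $(1+1/k)$-approximation, and the relative error in theorem 5.1(a) is tight up to a factor of 13.

## 6 Conclusion

The possible numbers of compartments have three regimes. Up to the ratio $2/3$ they are determined by bin packing and bin covering. Up to $3/4$, if a partition exists, they have no gaps and the minimum size never forces an extra wall. Between $3/4$ and 1 they can form any finite nonempty set, up to a translation. The lists of theorem 4.4 may use many different sizes, whereas three sizes suffice for the gap in table 1. We leave open which spectra occur when the number of sizes is fixed, as it is in $k$-PACK.

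## References

[1] M. Buchem, L. Rohwedder, T. Vredeveld and A. Wiese. Additive approximation schemes for load balancing problems. In *Proceedings of ICALP*, 2021. arXiv:2007.09333.

[2] W. Fernandez de la Vega and G. S. Lueker. Bin packing can be solved within $1+\epsilon$ in linear time. *Combinatorica*, 1(4):349–355, 1981.

[3] J. S. Ferreira, M. A. Neves and P. Fonseca e Castro. A two-phase roll cutting problem. *European Journal of Operational Research*, 44:185–196, 1990.

[4] R. Hoberg and T. Rothvoss. A logarithmic additive integrality gap for bin packing. In *Proceedings of SODA*, pages 2616–2625, 2017.

[5] T. Ito, T. Nishizeki, M. Schröder, T. Uno and X. Zhou. Partitioning a weighted tree into subtrees with weights in a given range. *Algorithmica*, 62:823–841, 2012.

[6] R. E. Korf. Objective functions for multi-way number partitioning. In *Proceedings of the Third Annual Symposium on Combinatorial Search*, 2010.

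[7] A. Levin. The near exact bin covering problem. arXiv:2202.10904, 2022.

[8] M. Lucertini, Y. Perl and B. Simeone. Most uniform path partitioning and its use in image processing. *Discrete Applied Mathematics*, 42:227–256, 1993.

[9] N. S. Mendelsohn and A. L. Dulmage. Some generalizations of the problem of distinct representatives. *Canadian Journal of Mathematics*, 10:230–241, 1958.

[10] E. C. Xavier and F. K. Miyazawa. Approximation schemes for a class-constrained knapsack problem. Technical Report IC-03-012, Instituto de Computação, Universidade Estadual de Campinas, 2003.
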